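\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathds{1}}
\newcommand{\E}{\mathds{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Dh}{D_{\mathrm{h}}}
\newcommand{\Hh}{H_{\mathrm{h}}}
\newcommand{\Ih}{I_{\mathrm{h}}}
\newcommand{\HT}{H_{\mathrm{T}}}
\newcommand{\HP}{\dot H_{\mathrm{T}}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
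\numberwithin{equation}{section}

\begin{document}

\title[From min-entropy to hypothesis testing entropy]{From Min-Entropy to Hypothesis Testing Entropy for\\ Arbitrary Quantum-Proof Extractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider privacy amplification against quantum side information and quantum soft covering, in trace distance and in finite dimensions, with no independence assumption on the hash values or the codewords.
We prove that any quantum-proof strong extractor with min-entropy threshold $k$ and error $\delta$ has error at most $\eps+7\sqrt{\eps\delta}+\delta$ on every source whose conditional $(1-\eps)$-hypothesis testing entropy is at least $k+\log(2/\delta)$. The usual smoothing argument gives an error of order $\sqrt\eps+\delta$.
Hence, on i.i.d.\ sources of positive information variance, every sequence of quantum-proof extractors with vanishing error and entropy loss $o(\sqrt n)$ has the optimal second-order trade-off between key length and error. Trevisan's extractor attains it with a polylogarithmic seed. The corresponding statements hold for unbiased random codebooks that cover all channels of bounded max-information.

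These rates cannot be reached by smoothing the min-entropy in trace distance. For an i.i.d.\ source $\rho_{XE}^{\otimes n}$ and fixed $\eps\in(0,1)$, we show that the trace-distance-smoothed min-entropy, whether smoothed partially or fully, agrees with the hypothesis testing entropy to second order if and only if $\rho_{XE}$ commutes with $\id_X\otimes\rho_E$. This answers, at second order, a question of Shen, Gao, and Cheng.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}

The second-order term of an optimal rate is the leading cost of working at a finite blocklength. For cryptographic tasks it should be computed in trace distance, since this is the criterion under which security composes \cite{Ren05}. Shen, Gao, and Cheng \cite{SGC} found this term for privacy amplification by strongly $2$-universal hashing and for quantum soft covering by independent codewords. Both tasks turned out to be governed by the hypothesis testing divergence. Regula and Tomamichel \cite{RT26} then sharpened the one-shot bounds for privacy amplification and extended the converse to all hash functions; see also \cite{RC26}.

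These achievability results rely on universal hashing or on independent codewords. Short-seed constructions, such as Trevisan's extractor \cite{DPVR}, instead come with a guarantee in terms of the min-entropy. In this paper we ask whether such a guarantee alone implies the optimal second-order rate.

To state the question, let $h:\cX\to\cZ$ be a publicly known random function, applied to a classical-quantum (c-q) state $\rho_{XE}=\sum_x|x\rangle\langle x|\otimes\rho_x$. The error is
\begin{align}\label{eq:PA_error}
\Delta_h(X|E)_\rho:=\frac12\,\E_h\sum_{z\in\cZ}\Big\|\sum_{x:h(x)=z}\rho_x-\frac{\rho_E}{|\cZ|}\Big\|_1 .
\end{align}
We call $h$ a \emph{quantum-proof $(k,\delta)$-extractor} if this error is at most $\delta$ whenever $H_{\min}(X|E)_\rho\ge k$. Its \emph{entropy loss} is $k-\log|\cZ|$.

For classical side information the answer is easy. A source whose hypothesis testing entropy $\Hh^{1-\eps}(X|E)$ exceeds $k$ has min-entropy $k$ outside an event of probability $\eps$, and this event adds at most $\eps$ to the error. With quantum side information, the bad part of the source is in superposition with the good part. It has amplitude $\sqrt\eps$, and the general smoothing bound \cite[Lemma~3.5]{DPVR} only gives the error $\delta+2\sqrt\eps$. This loses a term of order $\sqrt n$ in the key length.

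Our main result is that the interference between the two parts is small for every quantum-proof extractor. For any quantum-proof $(k,\delta)$-extractor with $0<\delta\le 1$, and any $0<\eps<1$,
\begin{align}\label{eq:intro_main}
\Hh^{1-\eps}(X|E)_\rho\ \ge\ k+\log\frac2\delta
\qquad\Longrightarrow\qquad
\Delta_h(X|E)_\rho\ \le\ \eps+7\sqrt{\eps\delta}+\delta
\end{align}
(Theorem~\ref{theo:PA}). The bound involves no dimension, alphabet size, or seed length. The same theorem shows that a smoothing parameter in purified distance enters the error quadratically, and it gives a bound in terms of R\'enyi entropies. Theorem~\ref{theo:covering} is the counterpart for soft covering, for random codebooks with arbitrarily dependent codewords and the correct average distribution.

For i.i.d.\ sources with $V(X|E)_\rho>0$, it follows that every sequence of quantum-proof extractors with vanishing error, entropy loss $o(\sqrt n)$, and output length
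\begin{align*}
nH(X|E)_\rho+\sqrt{nV(X|E)_\rho}\,\Phi^{-1}(\eps)+o(\sqrt n)
\end{align*}
has error tending to exactly $\eps$, which is optimal (Proposition~\ref{prop:PA}). Trevisan's extractor achieves error at most $\eps$ with a remainder $O(\log n)$ and a seed of $O(\log^3n)$ bits (Proposition~\ref{prop:Trevisan}).

One might try to derive these rates by smoothing the min-entropy in trace distance. How that entropy compares with $\Hh^{1-\eps}$ is the open question at the end of \cite{SGC}. Write $\HT^\eps$ for it, and $\HP^\eps$ for its partially smoothed version \cite{ABJT}. We prove that, for fixed $\eps\in(0,1)$,
\begin{align*}
[\rho_{XE},\id_X\otimes\rho_E]\neq0
\qquad\Longrightarrow\qquad
\HP^\eps(X^n|E^n)\le \HT^\eps(X^n|E^n)\le\Hh^{1-\eps}(X^n|E^n)-\Omega(\sqrt n),
\end{align*}
while in the commuting case the three quantities agree up to $o(\sqrt n)$ (Theorem~\ref{theo:gap}). It was known that smoothing in trace distance has no second-order expansion of the usual uniform form \cite{RLD,RT26}, and a related phenomenon was known for partial smoothing in purified distance \cite{AR20}. Theorem~\ref{theo:gap} locates a gap at every noncommuting source.

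The proof of \eqref{eq:intro_main} starts from an idea of \cite{SGC}: charge only the diagonal bad block of the state to $\eps$, and treat the off-diagonal blocks together with the good one. In \cite{SGC} those blocks are controlled by a variance computation. Here we show that a test which detects them can be turned into an attack on another source, one of high min-entropy. That source is built in two steps. We slice the state into spectral level sets, as in Connes' trick \cite{Con76} and quantum correlated sampling \cite{DSV15}. We then compress the range of the test by a Gaussian matrix, in the spirit of \cite{JL84}. The test-side view of extractors is close to their operator space description \cite{BFS17} and to their correspondence with matrix samplers, studied by Cheng and Wu \cite{CW26}.

Section~\ref{sec:notation} collects notation and lemmas. Section~\ref{sec:general} proves a bound for an arbitrary pair of classical channels. Sections~\ref{sec:PA} and~\ref{sec:covering} apply it to the two tasks. Section~\ref{sec:gap} treats smoothing in trace distance, and Section~\ref{sec:conclusions} concludes.

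\section{Notation and Auxiliary Lemmas}\label{sec:notation}

All alphabets are finite and all Hilbert spaces are finite dimensional. Logarithms are to base $2$ and are taken on supports. We write $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the Schatten norms, $A_+$ for the positive part of a self-adjoint $A$, and $\{A>B\}$ for the support projection of $(A-B)_+$. A block-diagonal operator $\sum_x|x\rangle\langle x|\otimes\omega_x$ is identified with the family $\omega=(\omega_x)_x$. For a c-q state, $\Tr\rho_x$ is thus the probability of $x$.

For a state $\rho$ and an operator $\tau\ge0$, the \emph{hypothesis testing divergence} is
\begin{align*}
\Dh^{1-\eps}(\rho\|\tau):=-\log\min\{\Tr[\tau Q]:\ 0\le Q\le\id,\ \Tr[\rho Q]\ge\eps\}.
\end{align*}
As in \cite{SGC}, we set
\begin{align*}
\Hh^{1-\eps}(X|E)_\rho:=-\Dh^{1-\eps}(\rho_{XE}\|\id_X\otimes\rho_E),\qquad
\Ih^{1-\eps}(X{:}B)_\rho:=\Dh^{1-\eps}(\rho_{XB}\|\rho_X\otimes\rho_B).
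\end{align*}
The test $Q=\id$ shows that $\Hh^{1-\eps}(X|E)_\rho\le\log|\cX|$.

Let $D(\rho\|\tau):=\Tr[\rho(\log\rho-\log\tau)]$ and $V(\rho\|\tau):=\Tr[\rho(\log\rho-\log\tau)^2]-D(\rho\|\tau)^2$. For $\tau=\id_X\otimes\rho_E$ these are $-H(X|E)_\rho$ and $V(X|E)_\rho$. For $\tau=\rho_X\otimes\rho_B$ they are $I(X{:}B)_\rho$ and $V(X{:}B)_\rho$.

We say that $H_{\min}(X|E)_\omega\ge k$ if $\omega\le2^{-k}\id_X\otimes\sigma$ for some state $\sigma$. We say that $H_{\min}^{\eta}(X|E)_\rho\ge k$ if this holds for some $\omega\ge0$ with $\Tr\omega\le1$ and $\|\sqrt\rho\sqrt\omega\|_1^2\ge1-\eta^2$. This is smoothing in purified distance. Finally, $\widetilde D_\alpha$ is the sandwiched R\'enyi divergence and $\widetilde H^{\uparrow}_\alpha(X|E)_\rho:=-\min_\sigma\widetilde D_\alpha(\rho_{XE}\|\id_X\otimes\sigma)$.

\begin{lemm}[Second-order expansion \cite{TH13,Li14}]\label{lemm:second}
Let the support of a state $\rho$ lie in that of $\tau\ge0$. Let $0<\eps<1$ and $\eps_n=\eps+O(n^{-1/2})$. With $\Phi$ the standard normal distribution function,
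\begin{align*}
\Dh^{1-\eps_n}(\rho^{\otimes n}\|\tau^{\otimes n})=nD(\rho\|\tau)-\sqrt{nV(\rho\|\tau)}\,\Phi^{-1}(\eps)+O(\log n).
\end{align*}
\end{lemm}

We measure the bad part of a state at the level of amplitudes. For $A,B\ge0$, put
\begin{align*}
\Gamma(A\|B):=\min\big\{\|\sqrt A-a\|_2^2:\ aa^\dagger\le B\big\}.
\end{align*}
For families we write $\Gamma(\rho\|\tau):=\sum_x\Gamma(\rho_x\|\tau_x)$. The next two lemmas are variants of known relations between smooth divergences \cite{DR09,RLD}. We include the short proofs.

\begin{lemm}[Splitting of amplitudes]\label{lemm:split}
Let $A,A_1,\dots,A_q,B\ge0$.
\begin{enumerate}[(a)]
\item The minimizer $a$ in $\Gamma(A\|B)$ satisfies $\|a\|_2^2\le\Tr A$. Moreover, $\Gamma(tA\|tB)=t\,\Gamma(A\|B)$ for $t>0$.
\item $\sum_i\Gamma(A_i\|B)\le\Tr\big(\sum_iA_i-B\big)_+$.
\end{enumerate}
\end{lemm}
\begin{proof}
We use Douglas' lemma \cite{Dou66}: $VV^\dagger\le WW^\dagger$ if and only if $V=Wc$ for a contraction $c$.

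(a) The feasible set $\{\sqrt B\,c:\|c\|_\infty\le1\}$ is compact and convex, and it contains $0$. The nearest-point projection onto such a set does not increase the norm. Homogeneity is clear.

(b) Let $Z=(\sum_iA_i-B)_+$. The row operators $V=[\sqrt{A_1}\ \cdots\ \sqrt{A_q}]$ and $W=[\sqrt B\ \ \sqrt Z]$ satisfy $VV^\dagger\le WW^\dagger$. Hence $\sqrt{A_i}=\sqrt B\,c_i+\sqrt Z\,c_i'$, where the rows $[c_1\cdots c_q]$ and $[c_1'\cdots c_q']$ are contractions. Each $\sqrt B\,c_i$ is feasible, and $\sum_i\|\sqrt Z\,c_i'\|_2^2\le\Tr Z$.
\end{proof}

\begin{lemm}[Relation to divergences]\label{lemm:relation}
Let $\rho$ be a c-q state, $\tau=(\tau_x)_x$ a positive family, $\lambda>0$, and $0<\eps<1$. Each of the following conditions implies $\Gamma(\rho\|\lambda\tau)\le\eps$:
\begin{enumerate}[(a)]
\item $\log\lambda\ge\Dh^{1-\eps}(\rho\|\tau)$;
\item there is $0\le\omega\le\lambda\tau$ with $\Tr\omega\le1$ and $\|\sqrt\rho\sqrt\omega\|_1^2\ge1-\eps$;
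\item $\log\lambda\ge\widetilde D_\alpha(\rho\|\tau)+\frac1{\alpha-1}\log\frac1\eps$ for some $\alpha>1$.
\end{enumerate}
In the other direction, one always has
\begin{align}\label{eq:Gamma_lower}
\sqrt{\Gamma(\rho\|\lambda\tau)}\ \ge\ \sqrt\eps-\sqrt{\lambda\,2^{-\Dh^{1-\eps}(\rho\|\tau)}}\,.
\end{align}
\end{lemm}
\begin{proof}
Let $Q=\{\rho>\lambda\tau\}$, $u=\Tr[\rho Q]$, and $v=\Tr[\tau Q]$. Lemma~\ref{lemm:split}(b), applied to each block, gives $\Gamma(\rho\|\lambda\tau)\le u-\lambda v$.

Under (a), either $u<\eps$, or $Q$ is a feasible test and $\lambda v\ge1$. In both cases $u-\lambda v\le\eps$.

Under (c), we may assume $u>0$. Since $u\ge\lambda v$, data processing \cite{FL13} gives
\[
u\le\lambda^{1-\alpha}u^\alpha v^{1-\alpha}\le\lambda^{1-\alpha}2^{(\alpha-1)\widetilde D_\alpha(\rho\|\tau)}\le\eps .
\]

Under (b), we may take $\omega$ block diagonal, since dephasing $X$ preserves the constraints. Let $f=\|\sqrt\rho\sqrt\omega\|_1\le1$. Choose unitaries $U_x$ with $\Tr[\sqrt{\rho_x}\sqrt{\omega_x}U_x]=\|\sqrt{\rho_x}\sqrt{\omega_x}\|_1$. The feasible choice $a_x=f\sqrt{\omega_x}U_x$ gives $\Gamma(\rho\|\lambda\tau)\le1-2f^2+f^2\Tr\omega\le\eps$.

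For \eqref{eq:Gamma_lower}, let $a$ be the direct sum of the minimizers. Every test $0\le Q\le\id$ satisfies
\[
\sqrt{\Tr[\rho Q]}\le\|\sqrt Q\,a\|_2+\|\sqrt\rho-a\|_2\le\sqrt{\lambda\Tr[\tau Q]}+\sqrt{\Gamma(\rho\|\lambda\tau)} .
\]
Now take the optimal test in $\Dh^{1-\eps}(\rho\|\tau)$.
\end{proof}

\begin{lemm}[Gaussian compression]\label{lemm:Gauss}
Let $\cK$ be a nonzero subspace of $\cH$, and let $0<\gamma<1$. Let finitely many operators $S:\cK\to\cH$ and $V:\cH\to\cH$ be given. For every sufficiently large $r$ there is a linear map $G:\cH\otimes\mathds C^r\to\cK\otimes\mathds C^r$ such that, for all of the given operators,
\begin{align*}
\|G(S\otimes\id_r)\|_\infty\le(2+\gamma)\|S\|_\infty,\qquad
\frac1r\|G(V\otimes\id_r)\|_2^2\ge(1-\gamma)\|V\|_2^2 .
\end{align*}
\end{lemm}
\begin{proof}
Let $d=\dim\cK$, and let $G$ have independent centered complex Gaussian entries of variance $1/(dr)$. Write $S=J|S|$ with an isometry $J:\cK\to\cH$. Then $G(J\otimes\id_r)$ is a square matrix of size $dr$ with independent entries of the same law. Its norm tends to $2$ in probability as $r\to\infty$ (see e.g.\ \cite{HT03}).

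Next, write $VV^\dagger=\sum_is_i|u_i\rangle\langle u_i|$ with orthonormal $u_i$. Then
\[
\frac1r\|G(V\otimes\id_r)\|_2^2=\sum_is_i\cdot\frac1r\sum_{l=1}^r\|G(u_i\otimes e_l)\|^2 ,
\]
which tends to $\sum_is_i=\|V\|_2^2$ in probability by the law of large numbers. There are finitely many requirements, so they hold together with probability tending to one.
\end{proof}

\section{A One-Shot Bound for Pairs of Classical Channels}\label{sec:general}

Fix two classical channels $R$ (real) and $R'$ (ideal) from $\cX$ to $\cY$, and put $\Lambda(y|x):=R(y|x)-R'(y|x)$. For a family $\omega$ of self-adjoint operators on a Hilbert space $\cH$, define
\begin{align*}
\Delta(\omega):=\frac12\sum_{y\in\cY}\Big\|\sum_{x\in\cX}\Lambda(y|x)\,\omega_x\Big\|_1 .
\end{align*}
This is a seminorm, and it is additive over direct sums of Hilbert spaces. A \emph{test} is a family $0\le T_y\le\id$ on $\cH$. Its \emph{deviations} are
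\begin{align*}
D_x:=\sum_y\Lambda(y|x)\,T_y,\qquad\text{so that}\quad-\id\le D_x\le\id .
\end{align*}
Since $\sum_y\Lambda(y|x)=0$, we have
\begin{align}\label{eq:variational}
\Delta(\omega)=\max_{T}\sum_x\Tr[\omega_xD_x].
\end{align}

Fix also a distribution $p$ on $\cX$ and weights $w_x>0$. A family $\omega$, on a Hilbert space of any finite dimension, is \emph{admissible} if there is a state $\sigma$ such that
\begin{align*}
0\le\omega_x\le w_x\sigma\quad\text{and}\quad\Tr\omega_x\le p(x)\qquad\text{for all }x .
\end{align*}
Throughout this section we assume that
\begin{align}\label{eq:hypothesis}
\Delta(\omega)\le\delta\qquad\text{for every admissible family }\omega .
\end{align}

\begin{theo}\label{theo:general}
Assume \eqref{eq:hypothesis}. Let $\rho$ be a c-q state with $\Tr\rho_x=p(x)$. Suppose that
\[
\sum_x\Gamma(\rho_x\|\kappa w_x\sigma)\le\eps
\]
for some state $\sigma$ and some $0<\kappa\le1$. Then there is a positive family $\beta$ of total trace at most $\eps$ such that $\Delta(\rho-\beta)\le\delta+\sqrt{32\eps\delta}+\sqrt{\eps\kappa}$. In particular,
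\begin{align*}
\Delta(\rho)\ \le\ \eps+\sqrt{32\eps\delta}+\sqrt{\eps\kappa}+\delta .
\end{align*}
\end{theo}

The hypothesis \eqref{eq:hypothesis} bounds the mean of the deviations. The main step is to bound their mean square. This is not automatic, because $D_x$ may map the support of $\omega_x$ into a much larger space.

\begin{prop}[Mean-square bound]\label{prop:square}
Assume \eqref{eq:hypothesis}. Let $0\le\omega_x\le\kappa w_x\sigma$ and $\Tr\omega_x\le p(x)$ for all $x$, where $\sigma$ is a state and $\kappa>0$. Then every test satisfies
\begin{align*}
\Big(\sum_x\Tr[\omega_xD_x^2]\Big)^{1/2}\le\sqrt{8\delta}+\frac12\sqrt\kappa\,.
\end{align*}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{theo:general}]
Write $\sqrt{\rho_x}=a_x+b_x$, where $a_x$ is the minimizer in $\Gamma(\rho_x\|\kappa w_x\sigma)$. Put $\omega_x=a_xa_x^\dagger$ and $\beta_x=b_xb_x^\dagger$. Then $\sum_x\Tr\beta_x\le\eps$. By Lemma~\ref{lemm:split}(a), the family $\omega$ is admissible and satisfies the assumptions of Proposition~\ref{prop:square}. For every test, the Cauchy--Schwarz inequality gives
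\begin{align*}
\sum_x\Tr[(\rho_x-\beta_x)D_x]
&=\sum_x\Tr[\omega_xD_x]+2\operatorname{Re}\sum_x\Tr[b_x^\dagger D_xa_x]\\
&\le\delta+2\sqrt\eps\,\Big(\sum_x\Tr[\omega_xD_x^2]\Big)^{1/2}
\le\delta+\sqrt{32\eps\delta}+\sqrt{\eps\kappa}\,.
\end{align*}
By \eqref{eq:variational}, this is the first claim. The second follows because $\Delta(\beta)\le\sum_x\Tr\beta_x\le\eps$.
\end{proof}

\begin{remark}\label{rem:quantum_output}
The theorem fails for channels with quantum outputs. Let $\cX=\{1,\dots,N\}$, let $p$ be uniform, and let the two channels output the pure states $(|0\rangle\pm|x\rangle)/\sqrt2$. The trace distance between their outputs on $\omega$ is $\Tr(\sum_x\omega_x^2)^{1/2}$. For $w_x=N^{-1/2}$ and admissible $\omega$, this is at most $(\sum_x\Tr[\omega_x^2\sigma^{-1}])^{1/2}\le N^{-1/4}$.

Now let $\rho_x=|\psi_x\rangle\langle\psi_x|/N$ with $\psi_x=\sqrt{1-\eps}\,|0\rangle+\sqrt\eps\,|x\rangle$. The assumption on $\rho$ holds with $\kappa=N^{-1/2}$ and $\sigma=|0\rangle\langle0|$. However, $\sum_x\rho_x^2$ has the eigenvalue $\eps/N^2$ with multiplicity $N-1$. The distance is therefore at least $(1-1/N)\sqrt\eps$.
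\end{remark}

We prove Proposition~\ref{prop:square} in the next two subsections. A test $T$ on $\cH$ is fixed throughout.

\subsection{Flat Side Information}

We first treat mixtures of families, each of which is dominated by a multiple of a projection.

\begin{lemm}\label{lemm:flat}
Assume \eqref{eq:hypothesis}. Let $\cK_j$ be finitely many nonzero subspaces of $\cH$, not necessarily orthogonal, and let $\ell_j>0$ satisfy $\sum_j\ell_j\dim\cK_j=1$. Let $a_{x,j}:\cH\to\cK_j$ satisfy
\[
\|a_{x,j}\|_\infty^2\le w_x\ell_j,\qquad\sum_j\|a_{x,j}\|_2^2\le p(x).
\]
Then $\sum_{x,j}\|D_xa_{x,j}\|_2^2\le8\delta$.
\end{lemm}

\begin{proof}
Fix $0<\gamma<1$ and put $g=2+\gamma$. For each $j$, apply Lemma~\ref{lemm:Gauss} to the operators $S_{y,j}:=(T_y-\frac12\id)|_{\cK_j}$ and $V_{x,j}:=D_xa_{x,j}$, using the same $r$ for all $j$. This gives maps $G_j$. On the external direct sum $\widetilde\cH:=\bigoplus_j\cK_j\otimes\mathds C^r$, define
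\begin{align*}
\widetilde T_y:=\bigoplus_jG_j(S_{y,j}\otimes\id_r),\qquad
\widetilde D_x:=\sum_y\Lambda(y|x)\widetilde T_y,\qquad
\widetilde\sigma:=\bigoplus_j\frac{\ell_j}{r}\,\id .
\end{align*}
Then $\widetilde\sigma$ is a state and $\|\widetilde T_y\|_\infty\le g/2$. Since $\sum_y|\Lambda(y|x)|\le2$, we also have $\|\widetilde D_x\|_\infty\le g$.

The operators $\widetilde a_x:=r^{-1/2}\bigoplus_ja_{x,j}\otimes\id_r$ map into $\widetilde\cH$ and satisfy
\begin{align}\label{eq:good}
\widetilde a_x\widetilde a_x^\dagger\le w_x\widetilde\sigma,\qquad\|\widetilde a_x\|_2^2\le p(x).
\end{align}
Because $\sum_y\Lambda(y|x)=0$, we have $\widetilde D_x=\bigoplus_jG_j(D_x|_{\cK_j}\otimes\id_r)$. The choice of $G_j$ and the inequality $|\widetilde D_x|^2\le g|\widetilde D_x|$ now give
\begin{align}\label{eq:flat1}
(1-\gamma)\sum_{x,j}\|D_xa_{x,j}\|_2^2\le\sum_x\|\widetilde D_x\widetilde a_x\|_2^2\le g\sum_x\Tr\big[\widetilde a_x^\dagger|\widetilde D_x|\widetilde a_x\big].
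\end{align}

We bound the last sum by constructing an admissible family. The blocks of $\widetilde D_x$ are square matrices, so $\widetilde D_x=U_x|\widetilde D_x|$ with a block-diagonal unitary $U_x$. This unitary commutes with $\widetilde\sigma$. Hence $c_x:=U_x\widetilde a_x$ also satisfies \eqref{eq:good}. On $\widetilde\cH\oplus\widetilde\cH$, put
\begin{align*}
\omega'_x:=\frac14\begin{pmatrix}\widetilde a_x\\ c_x\end{pmatrix}\begin{pmatrix}\widetilde a_x\\ c_x\end{pmatrix}^{\!\dagger},\qquad
O_y:=\begin{pmatrix}0&\widetilde T_y^\dagger\\ \widetilde T_y&0\end{pmatrix}.
\end{align*}
The family $\omega'$ is admissible, since $\Tr\omega'_x\le p(x)/2$ and
\[
\omega'_x\le\frac12\big(\widetilde a_x\widetilde a_x^\dagger\oplus c_xc_x^\dagger\big)\le w_x\,\frac{\widetilde\sigma\oplus\widetilde\sigma}{2}.
\]
Moreover, $c_x^\dagger\widetilde D_x\widetilde a_x=\widetilde a_x^\dagger|\widetilde D_x|\widetilde a_x$ and $\|O_y\|_\infty\le g/2$. Therefore \eqref{eq:hypothesis} yields
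\begin{align}\label{eq:flat2}
\frac12\sum_x\Tr\big[\widetilde a_x^\dagger|\widetilde D_x|\widetilde a_x\big]
=\sum_y\Tr\Big[O_y\sum_x\Lambda(y|x)\omega_x'\Big]
\le\frac g2\cdot2\Delta(\omega')\le g\delta .
\end{align}
By \eqref{eq:flat1} and \eqref{eq:flat2}, the sum in the lemma is at most $2g^2\delta/(1-\gamma)$. Let $\gamma\to0$.
\end{proof}

\subsection{General Side Information}

\begin{proof}[Proof of Proposition~\ref{prop:square}]
Put $A_x=\omega_x/w_x$, so that $A_x\le\kappa\sigma$. For $t>0$, let $E_{x,t}=\{A_x>t\id\}$ and $P_t=\{\sigma>t\id\}$. Then $A_x=\int_0^\infty E_{x,t}\,\mathrm dt$ and $\sigma=\int_0^\infty P_t\,\mathrm dt$. In particular,
\[
\sum_x\Tr[\omega_xD_x^2]=\sum_xw_x\int_0^\infty\|D_xE_{x,t}\|_2^2\,\mathrm dt .
\]
Write $E_{x,t}=P_tE_{x,t}+(\id-P_t)E_{x,t}$. By the triangle inequality and $\|D_x\|_\infty\le1$, the square root of this quantity is at most $\sqrt{Q_1}+\sqrt{Q_2}$, where
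\begin{align*}
Q_1:=\sum_xw_x\int_0^\infty\|D_xP_tE_{x,t}\|_2^2\,\mathrm dt,\qquad
Q_2:=\sum_xw_x\int_0^\infty\Tr[(\id-P_t)E_{x,t}]\,\mathrm dt .
\end{align*}

To bound $Q_1$, note that $P_t\neq0$ exactly when $t<\|\sigma\|_\infty$. Partition this range into finitely many intervals, of lengths $\ell_j$, on which all the projections are constant. Denote their values by $P_j$ and $E_{x,j}$. Let $\cK_j$ be the range of $P_j$, and let $a_{x,j}=\sqrt{w_x\ell_j}\,P_jE_{x,j}$. Then
\[
\sum_j\ell_j\dim\cK_j=\Tr\sigma=1,\qquad\|a_{x,j}\|_\infty^2\le w_x\ell_j,\qquad\sum_j\|a_{x,j}\|_2^2\le w_x\Tr A_x\le p(x).
\]
Lemma~\ref{lemm:flat} gives $Q_1\le8\delta$.

To bound $Q_2$, fix $x$ and diagonalize $A_x=\sum_i\alpha_i|u_i\rangle\langle u_i|$ and $\sigma=\sum_ls_l|v_l\rangle\langle v_l|$. The support of $A_x$ lies in that of $\sigma$, so only the terms with $s_l>0$ contribute below. Using $(\alpha-s)_+\le\alpha^2/(4s)$, we obtain
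\begin{align*}
\int_0^\infty\Tr[(\id-P_t)E_{x,t}]\,\mathrm dt
=\sum_{i,l}(\alpha_i-s_l)_+|\langle u_i|v_l\rangle|^2
\le\frac14\Tr[A_x^2\sigma^{-1}]\le\frac\kappa4\Tr A_x .
\end{align*}
The last step holds because $A_x\le\kappa\sigma$ implies $A_x^{1/2}\sigma^{-1}A_x^{1/2}\le\kappa\id$. Summing with the weights $w_x$ gives $Q_2\le\kappa/4$.
\end{proof}

\section{Privacy Amplification against Quantum Side Information}\label{sec:PA}

Let $h:\cX\to\cZ$ be a random function with an arbitrary distribution, independent of the source. Write $m=\log|\cZ|$, and recall the error \eqref{eq:PA_error}.

\begin{theo}[One-shot bounds for arbitrary extractors]\label{theo:PA}
Let $\rho_{XE}$ be a c-q state and $0<\eps<1$. Let $h$ be a quantum-proof $(k,\delta)$-extractor with $0<\delta\le1$ and $k\le\log|\cX|-1$. Put $k'=k+\log(2/\delta)$. Then
\begin{align}\label{eq:PA_direct}
\Delta_h(X|E)_\rho\le\eps+7\sqrt{\eps\delta}+\delta
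\end{align}
under any one of the following conditions:
\begin{enumerate}[(a)]
\item $\Hh^{1-\eps}(X|E)_\rho\ge k'$;
\item $H_{\min}^{\sqrt\eps}(X|E)_\rho\ge k'$;
\item $\widetilde H_\alpha^\uparrow(X|E)_\rho\ge k'+\frac1{\alpha-1}\log\frac1\eps$ for some $\alpha>1$.
\end{enumerate}
Conversely, every random function $h$ satisfies
\begin{align}\label{eq:PA_converse}
\sqrt{\Delta_h(X|E)_\rho}\ \ge\ \sqrt\eps-2^{\frac12\left(\Hh^{1-\eps}(X|E)_\rho-m\right)} .
\end{align}
\end{theo}

\begin{remark}
Under (a), the assumption $k\le\log|\cX|-1$ holds automatically. For $2$-universal hashing, bounds of types (a), (b), and (c) are due to \cite{SGC}, \cite{RT26}, and \cite{Dup23}, respectively, and \cite{RT26,RC26} give sharper estimates in that case. A converse for all hash functions was first proved in \cite{RT26}. We include \eqref{eq:PA_converse} because it follows at once from our lemmas.
\end{remark}

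When the entropy loss is small, the two bounds determine the limiting error on i.i.d.\ sources.

\begin{prop}[Second-order rate for arbitrary extractors]\label{prop:PA}
Let $V(X|E)_\rho>0$ and $0<\eps<1$. Let $h_n$ be quantum-proof $(k_n,\delta_n)$-extractors on $\cX^n$ with output length $m_n$, where $\delta_n\to0$ and $k_n\le m_n+o(\sqrt n)$. If
\[
m_n=nH(X|E)_\rho+\sqrt{nV(X|E)_\rho}\,\Phi^{-1}(\eps)+o(\sqrt n),
\]
then $\Delta_{h_n}(X^n|E^n)_{\rho^{\otimes n}}\to\eps$. For every sequence of random functions with these output lengths, the limit inferior of the error is at least $\eps$.
\end{prop}
\begin{proof}
By enlarging $\delta_n$, we may assume $\delta_n\ge1/n$. Let $\eps<\eps'<1$. By Lemma~\ref{lemm:second}, we have $\Hh^{1-\eps'}(X^n|E^n)\ge k_n+\log(2/\delta_n)$ for large $n$. So \eqref{eq:PA_direct} bounds the limit superior of the error by $\eps'$.

For $0<\eps'<\eps$, the same lemma gives $\Hh^{1-\eps'}(X^n|E^n)-m_n\to-\infty$. So \eqref{eq:PA_converse} bounds the limit inferior from below by $\eps'$, for any random functions. In both bounds, let $\eps'\to\eps$.
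\end{proof}

\begin{prop}[Polylogarithmic seed]\label{prop:Trevisan}
Let $V(X|E)_\rho>0$ and $0<\eps<1$. For large $n$, Trevisan's extractor with a seed of $O(\log^3n)$ bits extracts
\[
nH(X|E)_\rho+\sqrt{nV(X|E)_\rho}\,\Phi^{-1}(\eps)-O(\log n)
\]
bits from $\rho_{XE}^{\otimes n}$ with error at most $\eps$.
\end{prop}
\begin{proof}
Encode $\cX^n$ into $O(n)$ bits and let $\delta=1/n$. By \cite[Corollary~5.4]{DPVR}, for every threshold $k$ Trevisan's construction gives a quantum-proof $(k,\delta)$-extractor with output length $k-4\log(1/\delta)-O(1)$ and seed length $O(\log^3n)$. Put $\eps_n=\eps-8/\sqrt n$ and $k=\lfloor\Hh^{1-\eps_n}(X^n|E^n)-\log(2n)\rfloor$. Then \eqref{eq:PA_direct} bounds the error by $\eps$, and Lemma~\ref{lemm:second} gives the output length.
\end{proof}

\subsection{Direct Bound}

\begin{proof}[Proof of \eqref{eq:PA_direct}]
Let $\cY$ consist of the pairs $(f,z)$, where $f:\cX\to\cZ$ is a function and $z\in\cZ$. Put
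\[
R(f,z|x)=\Pr[h=f]\,\id_{\{f(x)=z\}},\qquad R'(f,z|x)=\frac{\Pr[h=f]}{|\cZ|}.
\]
On c-q states, the functional $\Delta$ of Section~\ref{sec:general} is then the error \eqref{eq:PA_error}. Take $p(x)=\Tr\rho_x$ and $w_x=2^{-k-1}$.

We check \eqref{eq:hypothesis}. Given an admissible $\omega$, add one dimension to $E$ and set
\[
\widehat\omega_x:=\omega_x\oplus\frac{1-\Tr\omega}{|\cX|}\ \le\ 2^{-k}\,\frac{\sigma\oplus1}{2}.
\]
This is a c-q state of min-entropy at least $k$. Hence $\Delta(\omega)\le\Delta(\widehat\omega)\le\delta$.

Now take $\kappa=\delta$, so that $\kappa w_x=2^{-k'}$. By Lemma~\ref{lemm:relation}, each of (a), (b), and (c) provides a state $\sigma$ with $\sum_x\Gamma(\rho_x\|2^{-k'}\sigma)\le\eps$. Theorem~\ref{theo:general} and $\sqrt{32}+1<7$ finish the proof.
\end{proof}

\subsection{Converse Bound}

\begin{proof}[Proof of \eqref{eq:PA_converse}]
Fix a realization of $h$, and apply Lemma~\ref{lemm:split}(b) to each of its fibres:
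\[
\sum_x\Gamma(\rho_x\|2^{-m}\rho_E)\le\sum_z\Tr\Big(\sum_{x:h(x)=z}\rho_x-2^{-m}\rho_E\Big)_+ .
\]
The right-hand side is the trace distance for this realization. Average over $h$, and apply \eqref{eq:Gamma_lower} with $\lambda=2^{-m}$ and $\tau=\id_X\otimes\rho_E$.
\end{proof}

\section{Quantum Soft Covering}\label{sec:covering}

Let $p$ be a distribution on $\cX$ of full support. Let $\cC=(x_1,\dots,x_M)$ be a random codebook with an arbitrary joint distribution, and let $q_\cC$ be its empirical distribution. We call $\cC$ \emph{unbiased} if $\E_\cC\,q_\cC=p$. For a c-q channel $x\mapsto\rho_B^x$, with joint state $\rho_{XB}=\sum_xp(x)|x\rangle\langle x|\otimes\rho_B^x$, the error is
\begin{align*}
\Delta_\cC(X{:}B)_\rho:=\frac12\,\E_\cC\Big\|\frac1M\sum_{i=1}^M\rho_B^{x_i}-\rho_B\Big\|_1 .
\end{align*}
For $c\ge2$, we call $\cC$ \emph{$(c,\delta)$-covering} if this error is at most $\delta$ for every c-q channel of max-information at most $\log c$. These are the channels for which some state $\sigma$ satisfies $\rho_B^x\le c\,\sigma$ for all $x$.

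\begin{theo}[One-shot bounds for dependent codewords]\label{theo:covering}
Let $\cC$ be unbiased and $(c,\delta)$-covering with $0<\delta\le1$, and let $0<\eps<1$. Then
\begin{align}\label{eq:cover_direct}
\Ih^{1-\eps}(X{:}B)_\rho\le\log c-\log\frac2\delta
\qquad\Longrightarrow\qquad
\Delta_\cC(X{:}B)_\rho\le\eps+7\sqrt{\eps\delta}+\delta .
\end{align}
Conversely, every unbiased random codebook of size $M$ satisfies
\begin{align}\label{eq:cover_converse}
\sqrt{\Delta_\cC(X{:}B)_\rho}\ \ge\ \sqrt\eps-2^{\frac12\left(\log M-\Ih^{1-\eps}(X:B)_\rho\right)} .
\end{align}
\end{theo}

\begin{prop}[Second-order rate for dependent codewords]\label{prop:covering}
Let $V(X{:}B)_\rho>0$ and $0<\eps<1$. Let $\cC_n$ be random codebooks of size $M_n$ that are unbiased for $p^{\otimes n}$ and $(c_n,\delta_n)$-covering, where $\delta_n\to0$ and $\log c_n\ge\log M_n-o(\sqrt n)$. If
\[
\log M_n=nI(X{:}B)_\rho-\sqrt{nV(X{:}B)_\rho}\,\Phi^{-1}(\eps)+o(\sqrt n),
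\]
then $\Delta_{\cC_n}(X^n{:}B^n)_{\rho^{\otimes n}}\to\eps$.
\end{prop}
\begin{proof}
We may assume $\delta_n\ge1/n$. For $\eps<\eps'<1$, Lemma~\ref{lemm:second} shows that the condition in \eqref{eq:cover_direct} holds with $\eps'$ for large $n$. For $0<\eps'<\eps$, it shows that $\log M_n-\Ih^{1-\eps'}(X^n{:}B^n)\to-\infty$. Apply Theorem~\ref{theo:covering} in both cases, and let $\eps'\to\eps$.
\end{proof}

\begin{remark}
Pairwise independent codewords with law $p$ are $(c,\frac12\sqrt{c/M})$-covering. Indeed, for $Y=\frac1M\sum_i\rho_B^{x_i}-\rho_B$ we have $(\E\|Y\|_1)^2\le\E\Tr[Y^2\sigma^{-1}]\le c/M$. This recovers the second-order rate of \cite{SGC}.

For an example without independence, let $p$ be uniform, and let $h$ be a quantum-proof $(k,\delta)$-extractor whose fibres all have the same size. Then $h^{-1}(z)$, with $z$ uniform, is unbiased and $(2^{-k}|\cX|,\delta)$-covering, because its covering error equals \eqref{eq:PA_error}.
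\end{remark}

\subsection{Direct Bound}

\begin{proof}[Proof of \eqref{eq:cover_direct}]
Let $\cY=\cX^M$, and put
\[
R(y|x)=\Pr[\cC=y]\,\frac{q_y(x)}{p(x)},\qquad R'(y|x)=\Pr[\cC=y].
\]
The map $R$ is a channel because $\cC$ is unbiased. On the family $(p(x)\rho_B^x)_x$, the functional $\Delta$ equals $\Delta_\cC(X{:}B)_\rho$.

Take $w_x=c\,p(x)/2$. If $\omega$ is admissible, then
\[
x\ \longmapsto\ \frac{\omega_x}{p(x)}\oplus\Big(1-\frac{\Tr\omega_x}{p(x)}\Big)\ \le\ c\,\frac{\sigma\oplus1}{2}
\]
is a c-q channel of max-information at most $\log c$. Its covering error is at least $\Delta(\omega)$, so \eqref{eq:hypothesis} holds. Lemma~\ref{lemm:relation}(a), with $\lambda=\delta c/2$ and $\tau=\rho_X\otimes\rho_B$, gives $\sum_x\Gamma(p(x)\rho_B^x\|\delta w_x\rho_B)\le\eps$. Apply Theorem~\ref{theo:general} with $\kappa=\delta$.
\end{proof}

\subsection{Converse Bound}

\begin{proof}[Proof of \eqref{eq:cover_converse}]
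For a fixed codebook, Lemma~\ref{lemm:split}(b) gives
\[
\sum_{i=1}^M\Gamma\Big(\frac{\rho_B^{x_i}}M\,\Big\|\,\rho_B\Big)\le\frac12\Big\|\frac1M\sum_{i=1}^M\rho_B^{x_i}-\rho_B\Big\|_1 .
\]
By unbiasedness and homogeneity, the left-hand side has expectation $\sum_x\Gamma(p(x)\rho_B^x\|Mp(x)\rho_B)$. Apply \eqref{eq:Gamma_lower} with $\lambda=M$ and $\tau=\rho_X\otimes\rho_B$.
\end{proof}

\section{Smoothing in Trace Distance}\label{sec:gap}

For $\omega\ge0$ with $\Tr\omega\le1$, the generalized trace distance from $\omega$ to a state $\rho$ is $\Tr(\rho-\omega)_+$. Define
\begin{align*}
\HT^\eps(X|E)_\rho:=\sup\big\{k:\ 0\le\omega\le2^{-k}\id_X\otimes\sigma,\ \ \Tr\omega\le1,\ \ \Tr(\rho_{XE}-\omega)_+\le\eps\big\},
\end{align*}
where the supremum also ranges over $\omega$ and over states $\sigma$. The partially smoothed min-entropy $\HP^\eps(X|E)_\rho$ of \cite{ABJT} is obtained by requiring in addition that $\sigma=\rho_E$ and $\omega_E\le\rho_E$. Thus $\HP^\eps\le\HT^\eps$.

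\begin{theo}\label{theo:gap}
Let $\rho_{XE}$ be a c-q state and $0<\eps<1$. All entropies below are evaluated on $\rho_{XE}^{\otimes n}$.
\begin{enumerate}[(a)]
\item If $\rho_{XE}$ commutes with $\id_X\otimes\rho_E$, then both $\HP^\eps(X^n|E^n)$ and $\HT^\eps(X^n|E^n)$ equal $\Hh^{1-\eps}(X^n|E^n)+o(\sqrt n)$.
\item Otherwise, there is $\theta=\theta(\rho,\eps)>0$ such that, for all large $n$,
\[
\HP^\eps(X^n|E^n)\le\HT^\eps(X^n|E^n)\le\Hh^{1-\eps}(X^n|E^n)-\theta\sqrt n .
\]
\end{enumerate}
\end{theo}

In case (b), the extractor of Proposition~\ref{prop:Trevisan} therefore outputs $\Omega(\sqrt n)$ more bits than the min-entropy of any state within trace distance $\eps$ of the source.

The proof has two steps. If the two entropies nearly agree, then a nearly optimal test nearly commutes with the state. A central limit theorem rules this out for noncommuting sources.

\subsection{One-Shot Bound}

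Write $\rho=\rho_{XE}=\sum_ir_i|u_i\rangle\langle u_i|$, with orthonormal $u_i$ and $r_1\le r_2\le\cdots$. Let $\tau=\id_X\otimes\rho_E$. For $\mu>0$, put
\begin{align}\label{eq:xi}
\xi:=\sum_i\sqrt{r_i}\,\{r_i\id>\mu\tau\}\,|u_i\rangle\langle u_i|,\qquad q:=\|\xi\|_2^2=\Tr[\sqrt\rho\,\xi].
\end{align}

\begin{lemm}\label{lemm:rigid}
Let $0<\eta<1$, and suppose that $\HT^\eps(X|E)_\rho>-\log(\eta^4\mu)$. Then $g:=\eps+3\eta-q$ is nonnegative, and
\[
\|\xi-\xi^\dagger\|_2\le2\sqrt g+\big(\sqrt{2g}+\eta\big)^{1/2}.
\]
\end{lemm}
\begin{proof}
Let $\Pi$ be the projection onto the range of $\xi$. This is the test of Li \cite{Li14}, and we first recall his estimate. The vector $\xi u_i$ lies in the range of $\{r_i\id>\mu\tau\}$, and these ranges increase with $i$. Gram--Schmidt orthogonalization therefore yields a basis of the range of $\Pi$ with at most one vector $f_i$ for each $i$, and $\langle f_i|\tau|f_i\rangle\le r_i/\mu$. Hence $\Tr[\tau\Pi]\le1/\mu$. Since $\Pi\xi=\xi$, we also have
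\begin{align}\label{eq:close}
\|\Pi\sqrt\rho-\xi\|_2^2=\Tr[\rho\Pi]-q .
\end{align}

By assumption, there is $0\le\omega\le\eta^4\mu\,\id_X\otimes\sigma$ with $\Tr\omega\le1$ and $\Tr(\rho-\omega)_+\le\eps$. Let $F$ be the spectral projection of $\Tr_X\Pi$ for the interval $[0,1/(\eta^2\mu)]$. Markov's inequality gives $\Tr[\rho_E(\id-F)]\le\eta^2$, and so $\|\rho-F\rho F\|_1\le2\eta$. Put $\omega'=F\omega F$ and $Y=\rho-\omega'$. Then
\begin{align}\label{eq:Y}
\Tr[\omega'\Pi]\le\eta^4\mu\Tr[F\sigma F\,\Tr_X\Pi]\le\eta^2,\qquad\Tr Y_+\le\eps+2\eta .
\end{align}

Let $\Pi^\perp=\id-\Pi$, $U=\Pi-\Pi^\perp$, and $b=\|\Pi Y\Pi^\perp\|_1$. Choose a contraction $W=\Pi^\perp W\Pi$ with $\Tr[WY]=b$. The operators $U$ and $W+W^\dagger$ are anticommuting self-adjoint contractions. Thus $U\cos\phi+(W+W^\dagger)\sin\phi$ is a contraction for every $\phi$, and
\[
\|Y\|_1^2\ge(\Tr[UY])^2+4b^2 .
\]
Since $\|Y\|_1+\Tr[UY]\le4$, it follows that
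\[
b^2\le\|Y\|_1-\Tr[UY]=2\big(\Tr Y_+-\Tr[\Pi Y]\big).
\]
Together with \eqref{eq:Y}, this gives $(\Tr[\rho\Pi]-q)+b^2/2\le g$. Both terms on the left are nonnegative, by \eqref{eq:close}. Hence
\[
g\ge0,\qquad\|\Pi\sqrt\rho-\xi\|_2\le\sqrt g,\qquad b\le\sqrt{2g}.
\]

Finally, apply the Powers--St{\o}rmer inequality $\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1$ \cite{PS70} to $\rho$ and $U\rho U$. This gives
\[
\|[\Pi,\sqrt\rho]\|_2^2\le\|\Pi\rho\Pi^\perp\|_1\le b+\|\Pi\omega'\Pi^\perp\|_1\le\sqrt{2g}+\eta,
\]
where the last step uses \eqref{eq:Y} and the Cauchy--Schwarz inequality. The claim follows from $\|\xi-\xi^\dagger\|_2\le2\|\Pi\sqrt\rho-\xi\|_2+\|[\Pi,\sqrt\rho]\|_2$.
\end{proof}

\subsection{Asymptotic Bound}

\begin{proof}[Proof of Theorem~\ref{theo:gap}]
Write $H=H(X|E)_\rho$, $V=V(X|E)_\rho$, and $s_0=-\sqrt V\,\Phi^{-1}(\eps)$. By Lemma~\ref{lemm:second},
\[
\Hh^{1-\eps}(X^n|E^n)=nH-s_0\sqrt n+O(\log n).
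\]
For $s\in\mathds R$, let $\xi_n$ and $q_n$ be given by \eqref{eq:xi} for $\rho^{\otimes n}$, $\tau^{\otimes n}$, and $\log\mu=-nH+s\sqrt n$. We first compute the limits of $q_n$ and $\|\xi_n-\xi_n^\dagger\|_2$.

On the Hilbert--Schmidt space of one copy, consider the self-adjoint maps
\[
\cL(Z)=Z\log\rho-(\log\tau)Z+HZ,\qquad\cL'(Z)=(\log\rho)Z-Z\log\tau+HZ .
\]
Let $\cL_n$ and $\cL_n'$ be their sums over the $n$ copies, divided by $\sqrt n$. Let $\Omega_n=(\sqrt\rho)^{\otimes n}$, and let $\chi$ be the indicator function of $(s,\infty)$. Then
\[
\xi_n=\chi(\cL_n)\Omega_n,\qquad\xi_n^\dagger=\chi(\cL_n')\Omega_n .
\]
With $L=\log\rho-\log\tau+H\id$, we have $\cL(\sqrt\rho)=L\sqrt\rho$ and $\cL'(\sqrt\rho)=\sqrt\rho\,L$. Both vectors are orthogonal to $\sqrt\rho$ and have squared norm $V$. Their inner product is $C:=\Tr[L\sqrt\rho\,L\sqrt\rho]\ge0$, and
\begin{align}\label{eq:skew}
V-C=\frac12\big\|[\log\tau,\sqrt\rho]\big\|_2^2 .
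\end{align}
This is a Wigner--Yanase skew information. It is positive exactly when $\rho$ and $\tau$ do not commute.

Let $(N,N')$ be a centered Gaussian pair with variances $V$ and covariance $C$. For real $u$ and $v$, a Taylor expansion on one copy gives
\begin{align}\label{eq:CLT}
\big\langle e^{iu\cL_n'}\Omega_n,\,e^{iv\cL_n}\Omega_n\big\rangle
=\Big(1-\frac{(u^2+v^2)V-2uvC}{2n}+O(n^{-3/2})\Big)^{n}\longrightarrow\E\,e^{-iuN'+ivN}.
\end{align}
In particular, the spectral measures of $\cL_n$ and $\cL_n'$ in $\Omega_n$ converge weakly to the law of $N$.

Assume for now that $V>0$. Let $f$ be a finite linear combination of the functions $t\mapsto e^{ivt}$. By \eqref{eq:CLT},
\[
\|f(\cL_n)\Omega_n-f(\cL_n')\Omega_n\|_2^2\to\E|f(N)-f(N')|^2 .
\]
By weak convergence, $\|(\chi-f)(\cL_n)\Omega_n\|_2^2\to\E|(\chi-f)(N)|^2$, and the same holds for $\cL_n'$. Such functions $f$ are dense in $L^2$ of the Gaussian measure. We conclude that
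\[
q_n\to\Pr[N>s],\qquad\|\xi_n-\xi_n^\dagger\|_2^2\to\nu(s):=2\Pr[N>s\ge N'].
\]

Now suppose that
\begin{align}\label{eq:suppose}
\HT^\eps(X^n|E^n)>nH-s\sqrt n+4\log n\qquad\text{for infinitely many }n .
\end{align}
Apply Lemma~\ref{lemm:rigid} with $\eta=1/n$ and pass to the limit. With $g(s):=\eps-\Pr[N>s]$, we obtain
\begin{align}\label{eq:necessary}
g(s)\ge0\qquad\text{and}\qquad\sqrt{\nu(s)}\le2\sqrt{g(s)}+(2g(s))^{1/4}.
\end{align}
The first inequality fails for every $s<s_0$, so \eqref{eq:suppose} is false for these $s$. If $V=0$, then $s_0=0$ and $q_n=1$ for $s<0$, and Lemma~\ref{lemm:rigid} gives the same conclusion. For every source, therefore,
\begin{align}\label{eq:upper_all}
\HT^\eps(X^n|E^n)\le nH-s_0\sqrt n+o(\sqrt n).
\end{align}

In case (a), let $\log\lambda=-\Hh^{1-\eps}(X^n|E^n)$. Let $\omega$ be the minimum of the commuting operators $\rho^{\otimes n}$ and $\lambda\tau^{\otimes n}$. Then $\omega_{E^n}\le\rho_E^{\otimes n}$. As in the proof of Lemma~\ref{lemm:relation}(a),
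\[
\Tr(\rho^{\otimes n}-\omega)_+=\Tr(\rho^{\otimes n}-\lambda\tau^{\otimes n})_+\le\eps .
\]
Hence $\HP^\eps(X^n|E^n)\ge\Hh^{1-\eps}(X^n|E^n)$, and \eqref{eq:upper_all} completes the proof of (a).

In case (b), equation \eqref{eq:skew} gives $V>C\ge0$. The Gaussian pair is nondegenerate, so $\nu(s_0)>0$, whereas $g(s_0)=0$. Both functions are continuous. Thus the second inequality in \eqref{eq:necessary} fails at some $s>s_0$, and \eqref{eq:suppose} is false for this $s$. The claim follows with $\theta=(s-s_0)/2$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The second-order rates of \cite{SGC} do not depend on pairwise independence. A quantum-proof extractor with vanishing error attains the rate for privacy amplification as soon as its entropy loss is $o(\sqrt n)$, and the same principle holds for unbiased covering codebooks. A new extractor therefore only needs a proof of security under the min-entropy. The hypothesis testing and R\'enyi bounds then follow from Theorem~\ref{theo:PA}.

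The reason differs from the classical one. For a noncommuting source, Theorem~\ref{theo:gap} shows that no state within trace distance $\eps$ has the required min-entropy. The extractor itself suppresses the coherence between the good and bad parts of the source. By Remark~\ref{rem:quantum_output}, this can fail for channels with quantum outputs.

We have not optimized the constants in Theorem~\ref{theo:general}. Also, Theorem~\ref{theo:gap} determines exactly when a gap of order $\sqrt n$ occurs, but it does not give the coefficient of that gap.

\end{document}
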